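# Leftmost Eigenpairs At Nearly Linear Plus Subquadratic Arithmetic Cost From A Localized Multiresolution Decomposition Of Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m$ leftmost eigenpairs of a sparse positive definite matrix $A$ of order $n$ that has an exponentially localized multiresolution decomposition of fixed intrinsic dimension $d$. The eigensolver of Hou, Huang, Lam and Zhang uses $\tilde O(m\cdot nnz(A))$ operations. We reduce this to $\tilde O(nnz(A)+m^{\gamma_d})$, where $\gamma_d<2$ for every $d$. The dependence on the accuracy is polylogarithmic, and no spectral gap is assumed. The eigenvectors are returned in a factored form that is stored and applied at cost $\tilde O(n+m^{3/2})$. The algorithm is randomized, uses fast matrix multiplication, and is analyzed in exact real arithmetic. We also show that an exponent below $2-2/d$, for an integer $d\ge3$, would give a subquadratic algorithm for the spectrum of an arbitrary cubic graph.

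## 1. Introduction

Spectral clustering, vibration analysis and electronic structure calculations all need many of the smallest eigenpairs of a sparse symmetric positive definite (SPD) matrix $A\in\mathbb R^{n\times n}$. Hou, Huang, Lam and Zhang [1] combined the Lanczos method with the Multiresolution Matrix Decomposition (MMD) of [2]. Their main result is the operation count

$$O\Big(m\cdot nnz(A)\cdot\big(\log\tfrac1\varepsilon+\log n\big)^{C}\Big)\tag{1.1}$$

for $m$ eigenpairs at accuracy $\varepsilon$. This removes the polynomial dependence on the condition number. However, each eigenpair still costs at least one pass over the matrix, and orthogonalization terms of order up to $nm^2$ are left out of the count.

The purpose of this paper is to replace the product in (1.1) by a sum whose second term is subquadratic. We assume a localized MMD of fixed dimension $d$ (Definition 2.1) and count exact arithmetic operations. The notation $\tilde O$ hides powers of $\log(n\kappa/\varepsilon)$, where $\kappa$ bounds the condition number, and of a decomposition parameter that is polylogarithmic in the setting of [1]. Our contributions are the following.

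- For every $d$, we compute the $m$ leftmost eigenpairs with high probability in
$$\tilde O\big(nnz(A)+m^{\gamma_d}\big)\ \text{operations},\qquad \gamma_d<2$$
(Theorem 6.1). Orthogonalization is included and no gap is assumed. For $d=2$ and $d=3$, a variant has exponents $1.686$ and $1.915$.
- This is less than the $mn$ entries of the eigenvectors, so we return them in factored form. In every dimension the factorization can be stored and applied at cost $\tilde O(n+m^{3/2})$.
- The exponent must tend to $2$ as $d$ grows, unless the spectrum of every cubic graph can be computed in truly subquadratic time (Proposition 6.2).

### 1.1. Overview of the algorithm

We first choose a level of the MMD with $\tilde O(m)$ patches. We enrich its basis by a short Neumann series and cut the resulting vectors into patches. This gives a sparse matrix $H$ of order $\nu=\tilde O(m)$ that reproduces the wanted eigenpairs to full accuracy.

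We then reduce $H$ to block tridiagonal form. Block Lanczos would cost $\nu^2$ merely to write down its basis, so we never form that basis. We run the Krylov recurrence on a small interface only, where rectangular matrix multiplication applies, and recover the Lanczos coefficients from the resulting moments. A divide-and-conquer method diagonalizes the block tridiagonal matrix.

### 1.2. Previous Works

The MMD builds on the localized bases of Målqvist and Peterseim [3] and on Owhadi's gamblets [4]. After [1], Xie, Zhang and Owhadi [5] obtained nearly linear cost per eigenpair, with estimates that depend on spectral gaps. The randomized block Krylov analysis of [6] is gap-free, but it uses at least $m$ matrix-vector products and is polynomial in $1/\varepsilon$. Numerical upscaling [7] and approximate principal component analysis [8] produce small coarse problems, whose error is algebraic in the coarse dimension.

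Our compression uses two known ideas. One is to expand the eliminated variables in powers of the eigenvalue, as for spectral Schur complements [9]. The other is to cut low modes into blocks, as in Lüscher's local coherence [10]. Exponentially accurate local bases for source problems are reviewed in [11].

For the whole spectrum of a sparse matrix of order $\nu$, the Lanczos method needs quadratic work in exact arithmetic; see [12]. Divide-and-conquer methods [13, 14] cost $\tilde O(\nu b^2)$ for off-diagonal rank $b$, which is already quadratic on a planar grid. Section 4 adapts them to fast matrix multiplication. Section 5 borrows block moments and sparse starting blocks from exact linear algebra [15, 16], online convolution from [17], and doubling from [18].

We know of no published bound of the form $\tilde O(nnz(A)+m^{\gamma})$ with $\gamma<2$ for this problem in dimension $d\ge2$.

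### 1.3. Outline

Section 2 fixes the assumptions and Section 3 constructs $H$. Sections 4 and 5 diagonalize it. Section 6 assembles the main theorem, and Section 7 discusses its limits. The appendices contain an example and the conditional lower bound.

## 2. Preliminaries

We scale $A$ so that $I\preceq A\preceq\kappa I$ with $\kappa\ge2$, and write $\lambda_1\le\dots\le\lambda_n$ for its eigenvalues. Unmarked norms are Euclidean or spectral. A graph has **growth** $(g,d)$ if every ball of radius $R\ge1$ has at most $gR^d$ vertices. The growth of a symmetric matrix is that of its sparsity graph.

### 2.1. Multiresolution Matrix Decomposition

Let $\mathcal P_0,\dots,\mathcal P_K$ be nested partitions of the indices into $n=N_0>N_1>\dots>N_K$ patches. Two patches of one level are adjacent if $A$ has a nonzero entry between them. This defines the **patch graph** of that level.

Let $\Phi_k\in\mathbb R^{n\times N_k}$ have one unit column supported in each patch of $\mathcal P_k$, with $\Phi_0=I$ and $\operatorname{range}\Phi_k\subset\operatorname{range}\Phi_{k-1}$. Put

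$$A_k=(\Phi_k^TA^{-1}\Phi_k)^{-1},\qquad \Psi_k=A^{-1}\Phi_kA_k,\qquad G_k=A^{-1}-\Psi_kA_k^{-1}\Psi_k^T .$$

Then $A_k=\Psi_k^TA\Psi_k$ and

$$I=G_kA+\Psi_k\Phi_k^T.\tag{2.1}$$

**Definition 2.1.** Fix constants $c,d\ge1$. These data form a **localized MMD of dimension $d$** with parameter $\Gamma\ge2$ if there are positive numbers $\varepsilon_k,\delta_k$ such that the following hold on all levels.

- **(A1)** $\|x-\Phi_k\Phi_k^Tx\|^2\le\varepsilon_k\,x^TAx$ for all $x$. Moreover, $\|A_k\|\le\delta_k$, $\ \varepsilon_k\delta_k\le c$, and $2\le\varepsilon_k/\varepsilon_{k-1}\le\Gamma$.
- **(A2)** $|(\Psi_k)_{xP}|\le\Gamma e^{-R/\Gamma}$ if the patch containing the index $x$ is at distance $R$ from the patch $P$.
- **(A3)** Each patch graph has growth $(\Gamma,d)$.
- **(A4)** $N_{k-1}\le\Gamma N_k$ and $N_K\le\Gamma$.

Condition (A1) is the hypothesis of the complexity analysis in [1, Section 6]. Conditions (A2)–(A4) make precise the exponential decay, intrinsic dimension and bounded compression rate used there. We include level $0$, so our hierarchy starts at the scale of $A$, whereas [1] ties its finest level to the target accuracy. Appendix A verifies the definition for grid Laplacians with rough coefficients.

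For $l\ge1$, the matrix $\pi_l=\Phi_{l-1}^T\Phi_l$ has orthonormal columns and at most one nonzero per row. Write $\Pi_l=I-\pi_l\pi_l^T=U_lU_l^T$ with $U_l^TU_l=I$, and let $B_l=U_l^TA_{l-1}U_l$. We use the following consequences of (A1) from [1, Sections 2 and 4] and [2]:

$$0\preceq G_k\preceq\varepsilon_kI,\qquad I\preceq\Psi_k^T\Psi_k\preceq(1+c)I,\tag{2.2}$$

$$G_k=\sum_{l=1}^k\Psi_{l-1}U_lB_l^{-1}U_l^T\Psi_{l-1}^T,\qquad \varepsilon_l^{-1}I\preceq B_l\preceq\delta_{l-1}I.\tag{2.3}$$

Since $A_k\succeq I$ and $B_1\preceq\kappa I$, we have $\delta_k\ge1$, $\varepsilon_K\le c$ and $\varepsilon_1\ge1/\kappa$. Hence $K=O(\log\kappa)$.

The input consists of $A$, the partitions, the $\Phi_k$ and the numerical bounds above. The $\Psi_k$ are not given. We set $L=\Gamma+\log(n\kappa/\varepsilon)$ and write $\tilde O(f)$ for $fL^{O(1)}$. Implied constants may depend on $c$, $d$ and the exponent $\omega$ below.

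### 2.2. Dense Matrix Operations

Real arithmetic, square roots, comparisons and uniform random samples have unit cost. Fix $2<\omega\le2.372$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations [19]. We use three known results.

- **(D1)** A QR factorization of a $p\times s$ matrix, $p\ge s$, costs $ps^{\omega-1}\log^{O(1)}p$. The full orthogonal factor has the form $I-XY^T$ with $X,Y\in\mathbb R^{p\times s}$ [20].
- **(D2)** For a symmetric $T$ of order $s$ and norm $O(1)$, an orthogonal $Y$ and a diagonal $\Theta$ with $\|T-Y\Theta Y^T\|\le\zeta$ cost $s^\omega\log^{O(1)}(s/\zeta)$ [21]. (A final QR factorization makes the nearly orthogonal output exactly orthogonal.)
- **(D3)** For every $\eta>0$ there is an integer $a\ge2$ such that an $s\times s$ by $s\times b$ product costs $O(s^{1+\eta}b)$ whenever $b\ge s^a$ [22, 23].

**Definition 2.2.** Let $0<\xi\le1/4$. A **$\xi$-diagonalization** of a symmetric $T$ is a pair $(V,\Lambda)$, with $\Lambda$ diagonal, such that some orthogonal $O$ satisfies $\|V-O\|\le\xi$ and $\|T-O\Lambda O^T\|\le\xi$.

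The matrix $V$ may be stored as a linear straight-line program, whose length we call the **application cost**. Reversing the program applies $V^T$ at the same order of cost.

## 3. The Compressed Eigen Problem

On level $k$, attach each index and each finer patch to the patch of $\mathcal P_k$ containing it. A matrix has **width** $w$ if its entries vanish whenever the patches attached to the row and the column are more than $w$ apart. Widths add under multiplication and do not increase on passing to a coarser level.

**Lemma 3.1.** *Let $t\ge L$. In $n\,t^{O(1)}$ operations we can compute $\tilde\Psi_k$ and a factored $\tilde G_k$, both of width $t^{O(1)}$, with*
$$\|\tilde\Psi_k-\Psi_k\|\le e^{-t},\qquad\|\tilde G_k-G_k\|\le e^{-t}.$$
*If $Y\in\mathbb R^{n\times N_k}$ has width $w\ge1$, then $\tilde G_kY$ costs $n(tw)^{O(1)}$.*

*Proof.* We may assume that $t$ exceeds a large constant. Put $\zeta=e^{-t^3}$, and choose $p,R=O(t^4)$ with $c\Gamma e^{-p/(c\Gamma)}\le\zeta$ and $n\Gamma e^{-R/\Gamma}\le\zeta$. By (2.3),

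$$G_k=\sum_{l=1}^k\delta_{l-1}^{-1}\Psi_{l-1}\sum_{i\ge0}F_l^i\,\Pi_l\Psi_{l-1}^T,\qquad F_l=\Pi_l-\delta_{l-1}^{-1}\Pi_l\Psi_{l-1}^TA\Psi_{l-1}\Pi_l,$$

where $\|F_l\|\le1-1/(c\Gamma)$.

Start from $\tilde\Psi_0=I$. Suppose that each $\tilde\Psi_l$ with $l<k$ has width $R$ on its own level and error at most $\rho$, where $\zeta\le\rho\le1/(p\kappa)$. Define $\tilde G_k$ by substituting these matrices and keeping the terms $i<p$. The substitution changes $F_l$ by $O(\kappa\rho)$ and each retained power by $O(p\kappa\rho)$. Therefore $\|\tilde G_k-G_k\|=O(Kp^2\kappa\rho)$.

By (2.1), $\Psi_k=(I-G_kA)\Phi_k$. Define $\tilde\Psi_k$ by computing $(I-\tilde G_kA)\Phi_k$ and dropping the entries at distance greater than $R$. Dropping entries does not increase the Frobenius norm, so (A2) bounds the error by $\zeta+O(\sqrt nKp^2\kappa^2\rho)$. Each level thus multiplies the error bound by $e^{O(t)}$. As $K=O(t)$, all errors are at most $e^{O(t^2)-t^3}$, which closes the induction.

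Each term of $\tilde G_k$ is a product of $O(p)$ factors of width at most $R$. By (A3), each factor has $nt^{O(1)}$ nonzeros, provided $\Pi_l$ is applied through $\pi_l$. When the factors are applied to $Y$ in turn, every intermediate matrix has $N_k$ columns and width $w+O(pR)$. It therefore has $(tw)^{O(1)}$ nonzeros per row. This gives the cost bounds. ∎

Let $V_*$ hold orthonormal eigenvectors for $\Lambda_*=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. In the rest of this section,
$$\xi=\varepsilon^2/(100n\kappa^2),\qquad 0<\varepsilon<1/2.\tag{3.1}$$

**Theorem 3.2.** *In $\tilde O(n)$ operations we can compute $Q\in\mathbb R^{n\times\nu}$ and $H=Q^TAQ$ such that:*

1. *$Q^TQ=I$, $\ m\le\nu=\tilde O(m)$, and $Q$ has $\tilde O(1)$ nonzeros per row;*
2. *$H$ has growth $(\tilde O(1),d)$;*
3. *$\|(I-QQ^T)V_*\|\le\xi$.*

*Proof.* Let $j$ be the last level with $N_j\ge m$. Then $N_j\le\Gamma m$ by (A4). The min-max principle on $\operatorname{range}\Psi_j$, together with (2.2), gives $\lambda_m\le\delta_j$.

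Put $s=\lceil\log_2(2c)\rceil$. If $j\le s$, then $n\le\Gamma^{s+1}m$ and we take $Q=I$. Otherwise we work on level $k=j-s$, where

$$N_k\le\Gamma^{s+1}m,\qquad \lambda_m\|G_k\|\le2^{-s}\varepsilon_j\delta_j\le\tfrac12 .$$

We omit the subscript $k$. By (2.1), $V_*=GV_*\Lambda_*+\Psi\Phi^TV_*$. Iterating gives

$$V_*=\sum_{i<q}G^i\Psi\,\Phi^TV_*\Lambda_*^i+G^qV_*\Lambda_*^q .$$

The last term has norm at most $2^{-q}$. Replace $G,\Psi$ in the sum by the matrices of Lemma 3.1, with $\kappa e^{-t}\le1/2$. Then $\lambda_m\|\tilde G\|\le1$, and the sum changes by $O(q^2\kappa e^{-t})$. For suitable $q,t=O(L)$, it follows that $V_*$ is within $\xi$ of a matrix whose columns lie in the range of

$$Y=[\tilde\Psi,\ \tilde G\tilde\Psi,\ \dots,\ \tilde G^{q-1}\tilde\Psi].$$

Computing $Y$ costs $\tilde O(n)$. Its blocks have width $\tilde O(1)$, so its restriction to a patch $P$ has $\tilde O(1)$ nonzero columns. Let $Q_P$ be an orthonormal basis of their span, and put $Q=\operatorname{diag}(Q_P)$. Then $\nu=\tilde O(N_k)$ and $\operatorname{range}Y\subset\operatorname{range}Q$. This proves the third claim, which in turn forces $\nu\ge m$.

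Two columns of $Q$ interact in $H$ only if their patches are equal or adjacent, so (A3) gives the second claim. Forming $H$ costs $\tilde O(1)$ per nonzero of $A$, and $nnz(A)\le\Gamma n$. ∎

The next lemma transfers eigenpairs from $H$ to $A$ without a gap.

**Lemma 3.3.** *Let $(V,\Lambda)$ be a $\xi$-diagonalization of $H/\kappa$. Let $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_i)$ hold the $m$ smallest entries of $\kappa\Lambda$ in increasing order, and let $\tilde V$ hold the corresponding columns of $QV$. Then*

$$\max_{i\le m}|\tilde\lambda_i-\lambda_i|\le\varepsilon,\qquad\|A\tilde V-\tilde V\tilde\Lambda\|\le\varepsilon,\qquad\|\tilde V^T\tilde V-I\|\le\varepsilon.\tag{3.2}$$

*Proof.* Let $v$ be a unit vector in the span of the first $i\le m$ columns of $V_*$, and put $u=QQ^Tv$. Then $u^TAu\le\lambda_i+2\kappa\xi$ and $\|u\|^2\ge1-\xi^2$. By min-max, the $i$th eigenvalue of $H$ lies in $[\lambda_i,\lambda_i+3\kappa\xi]$. Weyl's inequality gives $|\tilde\lambda_i-\lambda_i|\le4\kappa\xi$.

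Let $\hat V$ hold the selected columns of $QO$, with $O$ as in Definition 2.2, and put $P=\hat V\hat V^T$. Then $\|\hat V^TA\hat V-\tilde\Lambda\|\le\kappa\xi$. Split $A-\lambda_mI=A_+-A_-$ into its positive and negative parts. We have

$$\operatorname{tr}(PA_+)+\operatorname{tr}((I-P)A_-)=\operatorname{tr}(PA)-\sum_{i\le m}\lambda_i\le5m\kappa\xi .$$

Both terms on the left are nonnegative, and $A_\pm^2\preceq\kappa A_\pm$. Hence

$$\|(I-P)AP\|\le\|A_+P\|_F+\|(I-P)A_-\|_F\le2\kappa\sqrt{5m\xi}.$$

Since $\|\tilde V-\hat V\|\le\xi$, the residual in (3.2) is at most $2\kappa\sqrt{5m\xi}+4\kappa\xi\le\varepsilon$. Finally, $\|\tilde V^T\tilde V-I\|\le3\xi$. ∎

## 4. Hierarchical Spectrum Slicing

In this section and the next, matrices are symmetric but need not be definite, and $\tilde O$ hides powers of $g\log(\nu/\xi)$. We begin with the merging step of divide and conquer. As in multipole methods, we compress the diagonal entries that are far from the part of the spectrum being computed.

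**Lemma 4.1.** *Let*
$$T=\begin{pmatrix}D&Z\\Z^T&C\end{pmatrix},\qquad\|T\|\le2,$$
*have order $\nu$, with $D$ diagonal and $C$ of order at most $b$. With probability at least $1-\xi$, a $\xi$-diagonalization can be computed in $\tilde O(\nu b^{\omega-1})$ operations. Applying $V$ or $V^T$ costs $\tilde O(\nu b)$ for one vector and $\tilde O(\nu b^{\omega-1})$ for $b$ vectors.*

*Proof.* If $\nu\le b$, use (D2). Otherwise let $h\in(\xi/2,\xi]$ be a power of two, and set
$$\tau=\frac{\xi h}{2\nu^2},\qquad \zeta=\frac{\xi\tau}{100\nu}.$$
Choose $q=O(\log(\nu/\xi))$ with $6\cdot3^{-q}\le h\zeta$.

*Step 1: deflation and windows.* Round $D$ to the grid $h\mathbb Z$, which changes $T$ by at most $\xi/2$. If a value occurs more than $b$ times, apply (D1) to the corresponding rows of $Z$. This orthogonal change of variables preserves $D$ and annihilates all but $b$ of these rows. Set aside the decoupled coordinates, which are eigenvectors. We call the remaining matrix $T$ again. Now $\|T\|\le3$, $\|Z\|\le2$, and each value occurs in $D$ at most $b$ times.

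Scan the values of $D$ in increasing order. Whenever at least $b$ entries have been collected since the last cut, place a cut uniformly at random between the current grid point and the next. The cuts divide $\mathbb R$ into $O(\nu/b)$ windows, each containing fewer than $2b$ entries. With probability at least $1-2\nu^2\tau/h=1-\xi$, every cut is at least $\tau$ away from the spectrum of $T$. We assume this from now on.

*Step 2: trial spaces.* Consider the dyadic intervals $E\subset[-4,4)$ of lengths $h,2h,\dots,4$. Let $D_E$ consist of the $n_E$ entries of $D$ in $E$, and let $Z_E$ be the corresponding rows of $Z$. Only intervals with $n_E>0$ are stored. If $n_E\le qb$, put $W_E=I$. Otherwise use (D1) to find $W_E$, with at most $qb$ orthonormal columns, whose range contains that of $[Z_E,D_EZ_E,\dots,D_E^{q-1}Z_E]$.

Call $E$ admissible for a window $J$ if $|E|=h$ or $\operatorname{dist}(E,J)\ge|E|$. The maximal admissible intervals partition $[-4,4)$. Those that meet $J$ have length $h$ and carry at most $3b$ entries in total. Of the others there are $O(1)$ of each length, because an interval with an inadmissible parent is within $3|E|$ of $J$.

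Let $W_J$ be block diagonal, with the blocks $W_E$ of this partition and an identity block for $C$. It has $\tilde O(b)$ orthonormal columns. Diagonalize $W_J^TTW_J$ to accuracy $\zeta$ by (D2). This gives pairs $(\theta,u)$ whose vectors form an orthonormal basis of $\operatorname{range}W_J$ and satisfy

$$\|W_J^T(T-\theta)u\|\le\zeta.\tag{4.1}$$

Keep the pairs with $\theta\in J$.

*Step 3: two estimates.* Let $\theta\in J$. Let $E$ belong to the partition for $J$, with $W_E\ne I$ and midpoint $z_E$. Then $|E|>h$, so $N=(D_E-z_E)/(\theta-z_E)$ has norm at most $1/3$. For $\|y\|\le1$, the vector
$$x_E^\circ=(\theta-z_E)^{-1}\sum_{i<q}N^iZ_Ey\ \in\operatorname{range}W_E$$
satisfies

$$(\theta-D_E)x_E^\circ=Z_Ey-f_E,\qquad f_E=N^qZ_Ey,\qquad\Big(\sum_E\|f_E\|^2\Big)^{1/2}\le\frac{h\zeta}3.\tag{4.2}$$

First, let $v=(x,y)$ be a unit eigenvector of $T$ with eigenvalue $\theta\in J$. Then $x_E-x_E^\circ=(\theta-D_E)^{-1}f_E$ and $\|(\theta-D_E)^{-1}\|\le1/h$. Hence

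$$\operatorname{dist}(v,\operatorname{range}W_J)\le\zeta.\tag{4.3}$$

Second, let $(\theta,u)$ be a kept pair, and write $u=(x,y)$ and $e=(T-\theta)u$. Then $e_E=(\theta-D_E)w+f_E$ with $w=x_E^\circ-x_E\in\operatorname{range}W_E$. Since
$$\|W_E^T(\theta-D_E)w\|\ge\tfrac23|\theta-z_E|\,\|w\|\ge\tfrac12\|(\theta-D_E)w\|,$$
we get $\|e_E\|\le2\|W_E^Te_E\|+3\|f_E\|$. On all other blocks $W_J$ is the identity. Thus (4.1) and (4.2) give

$$\|(T-\theta)u\|\le3\zeta.\tag{4.4}$$

*Step 4: the kept vectors form a basis.* By (4.4), each kept $\theta$ is within $3\zeta$ of the spectrum, and so at least $\tau/2$ from every cut. Kept values from different windows therefore differ by at least $\tau$. By (4.4) again, their vectors have inner product at most $6\zeta/\tau$ in absolute value. The Gram matrix of any $\nu+1$ or fewer kept vectors is then strictly diagonally dominant, so the kept vectors are independent.

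To see that they span, let $(\lambda,v)$ be a unit eigenpair with $\lambda\in J$, and let $(\theta,u)$ be a discarded pair of $J$. Then $|\lambda-\theta|\ge\tau$. By (4.1) and (4.3),
$$|(\lambda-\theta)v^Tu|=|v^T(T-\theta)u|\le4\zeta.$$
So $v$ is within $\zeta+4\sqrt\nu\,\zeta/\tau<\nu^{-1/2}$ of the span of the kept vectors. This holds for every member of an orthonormal eigenbasis. By Parseval's identity, no unit vector is orthogonal to that span.

The kept pairs thus form square matrices $V,\Lambda$ with $\|V^TV-I\|\le6\nu\zeta/\tau$ and $\|TV-V\Lambda\|\le3\sqrt\nu\,\zeta$. The polar factor $O$ of $V$ satisfies
$$\|V-O\|\le6\nu\zeta/\tau,\qquad\|TO-O\Lambda\|\le45\nu\zeta/\tau<\xi/2.$$
Undoing Step 1 gives a $\xi$-diagonalization.

*Step 5: cost.* Deflation costs $\tilde O(\nu b^{\omega-1})$. Each entry of $D$ lies in $O(\log(1/h))$ dyadic intervals, so all the matrices $W_E$, $W_E^TD_EW_E$ and $W_E^TZ_E$ cost the same in total. Each of the $O(\nu/b)$ window matrices is assembled from these blocks and diagonalized in $\tilde O(b^\omega)$ operations.

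To apply $V$, multiply by the small eigenvector matrix of each window and add up the parts that belong to the same $E$. Then apply each $W_E$ once, add the results, and undo the deflation. Each dense factor has one dimension $\tilde O(b)$, and the other dimensions sum to $\tilde O(\nu)$. This gives both application bounds, and reversing the steps gives them for $V^T$. ∎

A **dissection of width $b$** is defined recursively, as in nested dissection [24]. Either the graph has at most $b$ vertices, or we remove a set $S$ of at most $b$ vertices and split the rest into mutually nonadjacent parts. Each part must have at most half of the vertices and its own dissection of width $b$.

**Corollary 4.2.** *The conclusions of Lemma 4.1 hold for every symmetric $H$ of order $\nu$, with $\|H\|\le1$, that is given with a dissection of width $b$.*

*Proof.* Use accuracy $\xi'=\xi/(4\nu^2)$ at every node, and (D2) at the leaves. At an inner node, let $\Omega$ be the complement of $S$. The recursive calls give a block diagonal $\rho$-diagonalization $(V',\Lambda')$ of $H_{\Omega\Omega}$, with orthogonal matrix $O'$. The matrix

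$$T=\begin{pmatrix}\Lambda'&V'^TH_{\Omega S}\\H_{S\Omega}V'&H_{SS}\end{pmatrix}$$

is within $2\rho$ of $\operatorname{diag}(O',I)^TH\operatorname{diag}(O',I)$. If $(V_T,\Lambda)$ comes from Lemma 4.1, then $(\operatorname{diag}(V',I)V_T,\Lambda)$ is a $(2\rho+\xi')$-diagonalization of $H$.

The depth is at most $\log_2\nu$, so every error is at most $2\nu\xi'\le\xi$. In particular $\|T\|\le2$. There are at most $\nu^2$ nodes, so the failure probability is at most $\xi$. Forming $T$ requires applying $V'^T$ to at most $b$ vectors. The nodes at each depth are disjoint, so summing the costs adds only logarithmic factors. ∎

We obtain separators by the ball-growing argument of Awerbuch [25].

**Lemma 4.3.** *Let a graph on $\nu\ge2$ vertices have growth $(g,d)$, and let $r\ge1$. In $O(g\nu)$ operations we can find a set $S$ of size $O(\nu(g/r)^{1/d}\log\nu)$ whose removal leaves components of size at most $r$.*

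*Proof.* Put $R=\lfloor(r/g)^{1/d}\rfloor$. If $R<\log_2\nu$, take all vertices. Otherwise let $\theta=(\log_2\nu)/R\le1$, so that $(1+\theta)^R\ge\nu$. The balls $\mathcal B_j$ about any vertex of the remaining graph must satisfy $|\mathcal B_{j+1}|\le(1+\theta)|\mathcal B_j|$ for some $j<R$. For the first such $j$, add $\mathcal B_{j+1}\setminus\mathcal B_j$ to $S$, delete $\mathcal B_{j+1}$, and repeat. Then $|S|\le\theta\nu$, and every component has at most $gR^d\le r$ vertices. ∎

Induced subgraphs inherit the growth bound. Taking $r$ to be half the number of vertices, recursively, gives a dissection of width $\tilde O(\nu^{1-1/d})$. The resulting cost $\tilde O(\nu^{1+(\omega-1)(1-1/d)})$ is subquadratic only for small $d$. The next section removes this restriction.

## 5. Implicit Block Lanczos Reduction In Any Dimension

Let $a$ be the integer given by (D3) for $\eta=1/(2d)$, and define

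$$\gamma_d=2-\frac1{4ad}\in\Big[\frac{15}8,\,2\Big).\tag{5.1}$$

**Theorem 5.1.** *Let $H$ be symmetric of order $\nu$, with $\|H\|\le1$ and growth $(g,d)$. With probability at least $1-\xi$, a $\xi$-diagonalization with application cost $\tilde O(\nu^{3/2})$ can be computed in $\tilde O(\nu^{\gamma_d})$ operations.*

The proof uses three lemmas. The first excludes breakdown.

**Lemma 5.2.** *Split the indices into $b$ groups of equal size $p$, and let $X\in\mathbb R^{\nu\times b}$ hold their indicator vectors. Put $\Delta=\operatorname{diag}(1,\dots,\nu)/\nu$ and $\hat H=H+\tau\Delta$. For all but finitely many $\tau$, the matrix $[X,\hat HX,\dots,\hat H^{p-1}X]$ is nonsingular.*

*Proof.* Its determinant is a polynomial in $\tau$. The coefficient of $\tau^{bp(p-1)/2}$ is $\det[X,\Delta X,\dots,\Delta^{p-1}X]$. Up to sign, this is a product of $b$ nonzero Vandermonde determinants. ∎

In the next two lemmas, $\nu=b^2$ and $b$ is a power of two.

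**Lemma 5.3.** *We can choose $b$ groups of size $b$, depending only on the graph, so that the moments $M_t=X^T\hat H^tX$, $0\le t<2b$, can be computed in $\tilde O(\nu^{\gamma_d})$ operations.*

*Proof.* Put $r=\lfloor b^{1/a}/(4g)\rfloor$. If $r=0$, then $\nu=g^{O(1)}$ and direct computation suffices. Otherwise apply Lemma 4.3, and merge the components into at most $\nu/r+1$ pieces $\Omega_i$ of size at most $2r$. List the vertices piece by piece, followed by $S$, and cut this list into $b$ equal groups. Each piece meets at most two groups.

Let $S_i\subset S$ be the neighbors of $\Omega_i$, and put $s_i=|S_i|+2$. Degrees are at most $g$, so

$$s_i\le4gr\le b^{1/a},\qquad |S|+\sum_is_i=\tilde O(\nu r^{-1/d}).\tag{5.2}$$

*Eliminating the pieces.* Write $Y_t=\hat H^tX$, and let superscripts select rows. Factor $X^{\Omega_i}=F_iE_i$, where $F_i$ has two columns and $E_i$ consists of two rows of the identity. Define

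$$C_i=[F_i,\ H_{\Omega_iS_i}],\qquad \mathcal K_{i,t}=C_i^T(\hat H_{\Omega_i\Omega_i})^tC_i\in\mathbb R^{s_i\times s_i},$$

$$\mathcal U_{i,0}=\begin{pmatrix}E_i\\0\end{pmatrix},\qquad \mathcal U_{i,t}=\begin{pmatrix}0\\Y_{t-1}^{S_i}\end{pmatrix}\quad(t\ge1).$$

Distinct pieces are not adjacent. By induction on $t$, we have $Y_t^{\Omega_i}=\sum_{u\le t}(\hat H_{\Omega_i\Omega_i})^{t-u}C_i\,\mathcal U_{i,u}$. Therefore

$$C_i^TY_t^{\Omega_i}=\sum_{u=0}^t\mathcal K_{i,t-u}\,\mathcal U_{i,u}.\tag{5.3}$$

The rows of (5.3) contain everything that the pieces contribute to

$$M_t=(X^S)^TY_t^S+\sum_iE_i^TF_i^TY_t^{\Omega_i},\qquad Y_{t+1}^S=\hat H_{SS}Y_t^S+\sum_iH_{S\Omega_i}Y_t^{\Omega_i}.\tag{5.4}$$

Thus the matrices $Y_t^{\Omega_i}$ are never needed.

*Evaluating the convolutions.* The inputs of (5.3) become known one at a time, so we use the scheme of [17]. To process a dyadic interval of times, we first process its left half. We then add the contribution of that half's inputs to the outputs of the right half, by one FFT convolution per piece. Finally we process the right half. At a single time $t$, we add the term $u=t$ and evaluate (5.4). Every pair $u\le t$ is counted exactly once, and each input is known when it is used.

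*Cost.* For piece $i$, the convolutions take $O(b\log b)$ products of an $s_i\times s_i$ matrix with an $s_i\times b$ matrix. The transforms take a further $\tilde O(s_ib^2)$ operations. By (D3) and (5.2), the total is

$$\tilde O\Big(b^2\sum_is_i^{1+1/(2d)}\Big)=\tilde O\big(\nu^2r^{-1/(2d)}\big)=\tilde O(\nu^{\gamma_d}).$$

All evaluations of (5.4) cost $\tilde O(\nu^2r^{-1/d}+b^3)$. The kernels are computed by sparse products in $O(gbr\sum_is_i)=\tilde O(\nu^{7/4})$ operations. Both are within the claimed bound. ∎

**Lemma 5.4.** *Suppose that $[X,\dots,\hat H^{b-1}X]$ is nonsingular and that the moments are known. In $\tilde O(b^{\omega+1})$ operations we can compute a factored orthogonal $W$, with application cost $\tilde O(b^3)$, together with $W^T\hat HW$. The latter is block tridiagonal with blocks of order $b$.*

*Proof.* Let $P_j$ be the component of $\hat H^jX$ orthogonal to the earlier Krylov blocks. The block Lanczos recurrence reads

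$$P_{j+1}=\hat HP_j-P_j\alpha_j-P_{j-1}\beta_j,\qquad P_{-1}=0,\quad\beta_0=0.$$

Put $\sigma_{i,j}=X^T\hat H^iP_j$. Then $\sigma_{i,j}=0$ for $i<j$, and $\sigma_{j,j}=P_j^TP_j\succ0$ for $j<b$. Multiplying the recurrence by $X^T\hat H^{j-1}$ and by $X^T\hat H^j$ gives

$$\beta_j=\sigma_{j-1,j-1}^{-1}\sigma_{j,j}\quad(j\ge1),\qquad\alpha_j=\sigma_{j,j}^{-1}(\sigma_{j+1,j}-\sigma_{j,j-1}\beta_j).\tag{5.5}$$

Define
$$\Sigma_{i,j}=(\sigma_{i,j},\ \sigma_{i,j-1}),\qquad\mathcal T_j(z)=\begin{pmatrix}zI-\alpha_j&I\\-\beta_j&0\end{pmatrix}.$$
Multiplication by $\hat H$ shifts the index $i$. Hence

$$\mathcal T_j\cdots\mathcal T_{j+t-1}=\sum_{u=0}^t\mathcal F_uz^u\quad\Longrightarrow\quad\Sigma_{i,j+t}=\sum_{u=0}^t\Sigma_{i+u,j}\mathcal F_u.\tag{5.6}$$

We define a recursive procedure on pairs $(j,t)$. It receives $\Sigma_{i,j}$ for $\max(j-1,0)\le i<j+2t$. It returns $\alpha_l,\beta_l,\sigma_{l,l}$ for $j\le l<j+t$, and the product in (5.6).

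For $t=1$, it uses (5.5). Otherwise it calls $(j,t/2)$, obtains the input of $(j+t/2,t/2)$ from (5.6), makes that second call, and multiplies the two products. All indices needed in (5.6) lie in the input range. With the FFT, the work outside the two calls is $\tilde O(tb^\omega)$. Starting from $\Sigma_{i,0}=(M_i,0)$, the call $(0,b)$ costs $\tilde O(b^{\omega+1})$. We store all the products it forms.

Factor $\sigma_{j,j}=R_j^TR_j$ by recursive Cholesky factorization, and put $W=[P_0R_0^{-1},\dots,P_{b-1}R_{b-1}^{-1}]$. This matrix is orthogonal. The diagonal blocks of $W^T\hat HW$ are $R_j\alpha_jR_j^{-1}$, and its subdiagonal blocks are $R_{j+1}R_j^{-1}$.

For a vector $x=(x_0,\dots,x_{b-1})$, we have $Wx=\sum_{i<b}\hat H^iXy_i$, where

$$\sum_iy_iz^i=(I,\ 0)\sum_{j<b}\mathcal T_0\cdots\mathcal T_{j-1}\begin{pmatrix}R_j^{-1}x_j\\0\end{pmatrix}.$$

Split the sum over $j$ in half, factor the stored product out of the second half, and recurse. Multiplying a stored product of degree $t$ by a vector polynomial of degree at most $t$ costs $\tilde O(tb^2)$. So the $y_i$ cost $\tilde O(b^3)$. Horner's rule then takes $b$ sparse products, which cost $O(gb^3)$. ∎

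*Proof of Theorem 5.1.* First suppose that $\nu=b^2$ with $b$ a power of two. Choose the groups by Lemma 5.3, and draw $\tau$ uniformly from $(0,\xi/2)$. By Lemma 5.2, Lemma 5.4 applies almost surely.

Removing middle blocks gives a dissection of $W^T\hat HW$ of width $b$. After rescaling, Corollary 4.2 gives a $\xi/2$-diagonalization $(V',\Lambda)$ of this matrix. Then $(WV',\Lambda)$ is a $\xi$-diagonalization of $H$. The cost is $\tilde O(\nu^{\gamma_d}+\nu^{(\omega+1)/2})=\tilde O(\nu^{\gamma_d})$, and the application cost is $\tilde O(\nu^{3/2})$.

For general $\nu$, pad $H$ to $H\oplus3I$ of order $b^2\le4\nu$, which preserves the growth. After rescaling, compute a $\xi'$-diagonalization of the padded matrix. By Weyl's inequality, exactly $\nu$ of its diagonal entries are below $2$. Call them $\Lambda_1$, and split the corresponding columns of $O$ into $O_1$ and the padding rows $O_2$. Then
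$$\|HO_1-O_1\Lambda_1\|\le\xi',\qquad\|O_2(3I-\Lambda_1)\|\le\xi'.$$
So $\|O_2\|\le\xi'$, and the square matrix $O_1$ is within $\xi'$ of its polar factor. The corresponding submatrix of $V$ gives an $O(\xi')$-diagonalization of $H$. Take $\xi'$ to be a small constant multiple of $\xi$. ∎

## 6. Overall Algorithms

> **Algorithm 1 (Leftmost eigenpairs).**
> 1. Set $\xi$ by (3.1), and compute $Q$ and $H$ by Theorem 3.2.
> 2. Compute a $\xi$-diagonalization $(V,\Lambda)$ of $H/\kappa$.
> 3. Return the $m$ smallest entries of $\kappa\Lambda$ and the corresponding columns $\tilde V$ of $QV$.

**Theorem 6.1.** *Let $I\preceq A\preceq\kappa I$ be given with a localized MMD of fixed dimension $d$. Let $1\le m\le n$ and $0<\varepsilon<1/2$. In exact arithmetic, with probability at least $1-\varepsilon$, Algorithm 1 returns $\tilde\Lambda$ and $\tilde V$ such that*

$$\max_{i\le m}|\tilde\lambda_i-\lambda_i|\le\varepsilon,\qquad\|A\tilde V-\tilde V\tilde\Lambda\|\le\varepsilon,\qquad\|\tilde V^T\tilde V-I\|\le\varepsilon.$$

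*Step 2 can be implemented so as to give any one of the following, with $\gamma_d<2$ as in (5.1).*

| | Total operations | Form of $\tilde V$ |
|---|---|---|
| (i) | $\tilde O(nnz(A)+m^{\gamma_d})$ | application cost $\tilde O(n+m^{3/2})$ |
| (ii) | $\tilde O(nnz(A)+m^{1+(\omega-1)(1-1/d)})$ | application cost $\tilde O(n+m^{2-1/d})$ |
| (iii) | $\tilde O(mn)$ | explicit $n\times m$ array |

*Proof.* The error bounds are Lemma 3.3. By Theorem 3.2, Step 1 and each product with $Q$ cost $\tilde O(n)$, while $\nu=\tilde O(m)$ and $g=\tilde O(1)$.

For (i), use Theorem 5.1. For (ii), use Corollary 4.2 with the dissection of width $\tilde O(\nu^{1-1/d})$ from Lemma 4.3.

For (iii), perturb $H/\kappa$ as in Lemma 5.2, with $b=1$ and $\tau$ uniform in $(0,\xi/2)$. Then run $\nu$ ordinary Lanczos steps, at cost $\tilde O(\nu^2)$. The resulting tridiagonal matrix has a dissection of width $1$. By Corollary 4.2, it has a $\xi/2$-diagonalization that can be applied to each row of the Lanczos basis in $\tilde O(\nu)$ operations. This gives $V$ explicitly, and $m$ products with $Q$ give $\tilde V$. ∎

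**Accuracy.** Since $\lambda_i\ge1$, we have $|\tilde\lambda_i^{-1}-\lambda_i^{-1}|\le2\varepsilon$, which is the error measure of [1].

**Complexity.** Up to the factors hidden in $\tilde O$, bound (i) improves (1.1) by
$$\min\{m,\ nnz(A)/m^{\gamma_d-1}\}\ge m^{2-\gamma_d}$$
for every $m\le n$. It is nearly linear in the input size when $m\le n^{1/\gamma_d}$.

With $\omega=2.372$, the exponent in (ii) is $1.686$ for $d=2$ and below $1.915$ for $d=3$. The recent preprint [26] allows any $\omega>9/4$. This would give exponents arbitrarily close to $13/8$, $11/6$ and $31/16$ for $d=2,3,4$. Our proofs do not depend on it.

**Dependence on the dimension.** The following is proved in Appendix B.

**Proposition 6.2.** *Let $d\ge2$ be an integer and $\gamma\ge1$. Suppose that, for every $c$, the eigenvalues in Theorem 6.1 can be computed in $\tilde O(nnz(A)+m^\gamma)$ operations. Then a randomized algorithm computes the spectrum of any cubic graph on $N$ vertices to accuracy $\varepsilon$ in $N^{\gamma d/(d-1)}\log^{O(1)}(N/\varepsilon)$ expected operations.*

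Thus any exponent below $2-2/d$ would give a truly subquadratic algorithm for all cubic graphs, including expanders.

## 7. Conclusion And Future Works

For matrices with a localized MMD of any fixed dimension, the $m$ leftmost eigenpairs cost a nearly linear amount of work on $A$ plus a term that is subquadratic in $m$.

The result is asymptotic, and we report no experiments. The hidden logarithmic powers are large, so it improves on (1.1) only once $m$ exceeds a polylogarithmic threshold. The gain $2-\gamma_d$ is very small for large $d$. We give no rounding error analysis, and the moment method of Section 5 relies essentially on exact arithmetic. A finite precision analysis of variant (ii), and the true order of $2-\gamma_d$, are natural next questions.

## Appendix A

We verify Definition 2.1 for $A=I+4^K\mathcal L$, where $\mathcal L$ is the Laplacian of the grid $\{1,\dots,2^K\}^d$ with arbitrary edge weights in $[1,\beta]$. Constants depend only on $d$ and $\beta$. Let $\mathcal P_k$ consist of the dyadic cubes of side $2^k$, and let the columns $\phi_P$ of $\Phi_k$ be their normalized indicators. Conditions (A3) and (A4) are immediate.

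The Poincaré inequality on cubes gives $\varepsilon_k=C4^{k-K}$ with $C\ge1$. Products of tent functions give vectors $\chi_P$ supported in $P$, with $\phi_P^T\chi_P=1$ and $\chi_P^TA\chi_P=O(4^{K-k})$. Since $\Psi_ky$ minimizes $x^TAx$ subject to $\Phi_k^Tx=y$, comparison with $\sum_Py_P\chi_P$ gives $\delta_k=O(4^{K-k})$. This proves (A1).

For (A2) we use the cutoff argument of [3]. Let $\psi$ be the column of $\Psi_k$ for $P$. It has mean zero on every other patch. Let $\mathcal E(R)$ be the sum of the vertex and edge terms of $\psi^TA\psi$ that touch a patch at distance greater than $R$ from $P$.

For a constant $C_0$, choose a cutoff $\vartheta$ with values in $[0,1]$ that varies by $O(2^{-k})$ along each edge. We require it to be $0$ up to distance $R+2$ and $1$ from distance $R+C_0$ on. Put
$$w=\vartheta\psi-\sum_{P'}\big(\phi_{P'}^T(\vartheta\psi)\big)\chi_{P'}.$$
Then $\Phi_k^Tw=0$, so $w^TA\psi=0$. Also $w=0$ in the inner region and $w=\psi$ in the outer region. In between, the Poincaré inequality bounds the energy of $w$ by $O(\mathcal E(R)-\mathcal E(R+C_0))$. The Cauchy–Schwarz inequality gives
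$$\mathcal E(R+C_0)\le C'\big(\mathcal E(R)-\mathcal E(R+C_0)\big).$$
Hence $\mathcal E$ decays geometrically from $\mathcal E(0)\le\delta_k$. At distance $R\ge1$ we have $\psi_x^2\le\varepsilon_k\mathcal E(R-1)$, and (2.2) bounds the entries in $P$. So (A2) holds with $\Gamma=O(1)$.

## Appendix B

*Proof of Proposition 6.2.* Let $s=2^K$ be the least power of two with $s^{d-1}\ge N$. Place the vertices at distinct points of the face $x_d=1$ of the grid of side $s$.

We route the edges as Valiant and Brebner do [27]. For each edge, choose a uniformly random grid point. Join both endpoints to it by adjusting the coordinates in the order $d,1,\dots,d-1$. A line in direction $d$ is traversed by at most three routes. A line in direction $i<d$ is available to at most $3s^i$ half-routes, each of which uses it with probability at most $s^{-i}$. By the Chernoff bound, with probability at least $1/2$ every grid point is visited $O(\log N)$ times. We repeat until this happens.

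Prefix each route with a trip up and down the column above its first endpoint. By pausing $O(1)$ times at each point, we can then make every route exactly $\ell=(2d+2)s$ steps long. Each grid point is still visited $O(\log N)$ times.

Subdivide every edge of the cubic graph into $\ell$ edges, and let $M$ be the normalized adjacency matrix of the result. Write the eigenvalues of the cubic graph as $3\cos\theta_i$ with $\theta_i\in[0,\pi]$. Then the $N$ largest eigenvalues of $M$ are $\cos(\theta_i/\ell)$; compare [28].

Indeed, for $0<\theta<\pi$, an eigenfunction of the random walk with eigenvalue $\cos(\theta/\ell)$ has the form
$$f(j)=\frac{f_u\sin((\ell-j)\theta/\ell)+f_v\sin(j\theta/\ell)}{\sin\theta}$$
along the edge $uv$. The equation at $u$ then becomes $\sum_{v\sim u}f_v=3\cos\theta\,f_u$. For $\theta=0$, both multiplicities equal the number of components. For $\theta=\pi$, each eigenvector of the cubic graph extends by cosines, which supplies the remaining values.

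Now take $A=(I+4^K\mathcal L)\oplus4^K((4d+3)I-M)$, with unit grid weights. On the levels $k\ge1$, put each vertex of $M$ in the cube that contains its grid point, and extend $\Phi_k$ by zero. On these levels, $A_k$, the nonzero entries of $\Psi_k$ and the patch graphs are those of Appendix A. The second block of $A$ lies between $4^KI$ and $O(4^K)I$, so (A1) still holds. The congestion bound gives (A3) on level $0$ and (A4). Hence $A$ has a localized MMD with $c=O(1)$ and $\Gamma=O(\log N)$.

The order of $A$ is $n=O(N^{d/(d-1)})$, and the spectrum of its second block lies above that of the first. Compute all $m=n$ eigenvalues to accuracy $\varepsilon/(3\ell^2)$. Read off the $N$ largest eigenvalues of $M$, clip them to $[-1,1]$, and apply three times the Chebyshev polynomial of degree $\ell$. That polynomial is $\ell^2$-Lipschitz on $[-1,1]$, so we obtain each $3\cos\theta_i$ to accuracy $\varepsilon$. ∎
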